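# An Exact Constraint Qualification for Algebraic Duality under Radial Lower Semicontinuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Luc and Volle proved algebraic strong duality for problems with a convex value function whose domain generates a cone that is a linear subspace. We give a strictly weaker condition on the same cone. Under it, every feasible problem with a convex value function has a dual solution, and strong duality holds if and only if the value function is lower semicontinuous at the origin along rays. The condition is also necessary for strong duality to hold for all such semicontinuous value functions with a given domain. It is satisfied whenever any family of at most continuum many translates of the cone by its own elements has a common point, which can happen when the intrinsic core is empty. It coincides with the condition of Luc and Volle in dimension at most $\aleph_1$ and is strictly weaker in dimension greater than the continuum. In $\mathbb R^{\mathbb N}$ their equivalence is independent of ZFC. In dimension at most $\aleph_1$ we also determine the domains that exclude a duality gap for the same value functions. A version for countably many inequality constraints gives a strict improvement in $\mathbb R^{\mathbb N}$ with no additional axiom.

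**Keywords** Algebraic duality · Constraint qualification · Intrinsic core · Radial lower semicontinuity · Continuum hypothesis

**Mathematics Subject Classification (2020)** 90C25 · 90C46 · 52A41 · 03E75

## 1 Preliminaries

Let $Y$ be a real vector space with algebraic dual $Y'$. A function $h:Y\to\overline{\mathbb R}$ is called convex when its epigraph is convex. We write $\operatorname{dom}h=\{h<+\infty\}$ and
$$h^\#(\psi)=\sup_{y\in Y}(\psi(y)-h(y)),\qquad \psi\in Y'.$$
If $h(a)\in\mathbb R$, then $\partial h(a)$ consists of the $\psi\in Y'$ with $h(y)\ge h(a)+\psi(y-a)$ for all $y$. All convex cones contain the origin. A real function on a convex cone is sublinear if it is subadditive and positively homogeneous.

The intrinsic core $\operatorname{icr}A$ of a convex set $A$ is the set of $a\in A$ for which $\mathbb R_+(A-a)$ is a linear subspace (see [6, 10]). We use the following known result [15, Lemmas 1 and 3].

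**Lemma 1** *If $h$ is convex, $a\in\operatorname{icr}(\operatorname{dom}h)$ and $h(a)>-\infty$, then $h$ never takes the value $-\infty$ and $\partial h(a)\ne\emptyset$.*

The algebraic closure of a convex set $A$ is
$$\operatorname{lin}A=\{y\in Y:\text{there is }z\in Y\text{ with }y+tz\in A\text{ for all small }t>0\}.$$
It is convex and lies between $A$ and the affine hull of $A$. We say that $A$ *generates* the convex cone $K$ if $A$ is convex, $0\in A$ and $\mathbb R_+A=K$. In this case
$$K\subseteq\mathbb R_+\operatorname{lin}A\subseteq K-K.\tag{1}$$
Thus the convex cone $\mathbb R_+\operatorname{lin}A$ is a linear subspace if and only if it contains $-K$, and it then equals $K-K$.

The radial hull of a convex function $h$ is
$$\bar h(y)=\inf_{z\in Y}\lim_{t\downarrow0}h(y+tz).$$
The limit exists in $\overline{\mathbb R}$ by convexity in $t$. The definition is modelled on the finite-dimensional closure formula [16, Theorem 7.5].

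**Lemma 2** *If $h$ is convex, then $\bar h$ is convex, $\bar h\le h$ and $\bar h^\#=h^\#$. For every $c\in\mathbb R$,*
$$\operatorname{lin}\{h\le c\}\subseteq\operatorname{dom}\bar h\subseteq\operatorname{lin}(\operatorname{dom}h).$$

*Proof* Suppose $\bar h(y_i)<r_i\in\mathbb R$ for $i=1,2$. Choose $z_i$ with $h(y_i+tz_i)<r_i$ for small $t>0$. Taking convex combinations gives $\bar h(sy_1+(1-s)y_2)\le sr_1+(1-s)r_2$ for $s\in(0,1)$, so $\bar h$ is convex. The choice $z=0$ gives $\bar h\le h$. Affine functions are continuous on lines, so $h$ and $\bar h$ have the same affine minorants and hence the same conjugate. The inclusions follow from the definitions. □

Dimension always means Hamel dimension. We put $\mathbb N=\{1,2,\dots\}$ and $\mathfrak c=2^{\aleph_0}$, and $\kappa^+$ denotes the successor of a cardinal $\kappa$. For $a,b\in\mathbb N^{\mathbb N}$, the relation $a<^*b$ means that $a(n)<b(n)$ for all large $n$. The cardinal $\mathfrak p$ is the least size of a family of subsets of $\mathbb N$ whose finite intersections are infinite, but such that no infinite set is contained, up to a finite set, in every member. One has $\aleph_1\le\mathfrak p\le\mathfrak c$ (see [2]).

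Our aim is to find how far the constraint qualification in the duality theorem of Luc and Volle [15, Theorem 1] can be weakened. Section 2 gives a weaker condition and shows that it is exact among conditions on the domain of the value function, once radial lower semicontinuity is required. Section 3 verifies it for a class of cones without intrinsic core. Section 4 treats small dimensions and proves the independence statement. Inequality constraints are studied in Section 5.

## 2 Algebraic Duality under a Weaker Qualification

We work in the framework of [15]. Let $S$ be a nonempty set and $F:S\times Y\to\overline{\mathbb R}$ a perturbation function, with value function $v(y)=\inf_{x\in S}F(x,y)$. The primal problem and its algebraic Lagrangian dual are
$$(P)\quad\inf_{x\in S}F(x,0),\qquad\qquad(AD)\quad\sup_{\psi\in Y'}\ \inf_{x\in S,\ y\in Y}\big(F(x,y)-\psi(y)\big).$$
So $\inf(P)=v(0)$, and the dual objective is $-v^\#$. Zero duality gap means $\inf(P)=\sup(AD)$, and strong duality means $\inf(P)=\max(AD)$. As in [15], every $\psi$ counts as a dual solution when $\sup(AD)=-\infty$.

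Suppose that $v$ is convex and that $(P)$ is feasible, that is, $v(0)<+\infty$. Put
$$D=\operatorname{dom}v=\operatorname{proj}_Y\operatorname{dom}F,\qquad K=\mathbb R_+D,\qquad E=K-K.$$
Theorem 1 of [15] gives strong duality under the condition

**(CQ)** *$K$ is a linear subspace,*

which itself implies feasibility. We replace it by

**(WCQ)** *$\mathbb R_+\operatorname{lin}A$ is a linear subspace for every set $A$ that generates $K$.*

We also consider radial lower semicontinuity at the origin:

**(R)** *$\lim_{t\downarrow0}v(ty)\ge v(0)$ for every $y\in D$.*

Condition (R) says that $\bar v(0)=v(0)$. It is necessary for zero duality gap, because $\sup(AD)\le\bar v(0)$ by Lemma 2. Condition (CQ) implies (WCQ) by (1). It also implies (R), trivially if $v(0)=-\infty$ and by Lemma 1 otherwise. The next theorem therefore contains [15, Theorem 1].

**Theorem 1** *Assume that $v$ is convex, $(P)$ is feasible and (WCQ) holds. Then $(AD)$ has a solution and*
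$$-\infty\le\max(AD)=\inf_{y\in D}\lim_{t\downarrow0}v(ty)<+\infty.\tag{2}$$
*In particular, strong duality holds if and only if (R) holds. If the value (2) is finite, the restrictions to $E$ of the dual solutions form a compact set for pointwise convergence.*

*Proof* The infimum in (2) equals $\bar v(0)$, since directions outside $K$ give the limit $+\infty$ and positive scaling of a direction does not change the limit.

Fix a real $c>v(0)$ and let $A=\{v\le c\}$. For $y\in D$, convexity gives $v(ty)\le c$ for small $t>0$. Hence $A$ generates $K$. By (WCQ), (1) and Lemma 2,
$$\mathbb R_+\operatorname{dom}\bar v=E.\tag{3}$$
If $\bar v(0)=-\infty$, then $v^\#=\bar v^\#\equiv+\infty$ and (2) holds. Otherwise Lemma 1 gives $\partial\bar v(0)\ne\emptyset$. For every $\psi$ we have $-v^\#(\psi)=-\bar v^\#(\psi)\le\bar v(0)$, with equality exactly when $\psi\in\partial\bar v(0)$. This proves (2).

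In the finite case, the restrictions of the dual solutions form the set
$$\{\psi\in E':\psi\le\bar v-\bar v(0)\text{ on }E\}.$$
It is pointwise closed, and it is pointwise bounded by (3). Tychonoff's theorem shows that it is compact. □

For a convex set $D\ni0$, let $\mathcal P(D)$ be the class of perturbed problems whose value function is convex, has domain $D$ and satisfies (R). Every function $v$ with these three properties occurs: take $S$ to be a singleton and $F=v$. We now show that (WCQ) cannot be weakened.

**Theorem 2** *Let $D$ generate the cone $K$. The following statements are equivalent.*

(i) *$K$ satisfies (WCQ).*

(ii) *Strong duality holds for every problem in $\mathcal P(D)$.*

(iii) *Every sequence of sublinear functions $p_n:K\to\mathbb R$ that is pointwise bounded above is pointwise bounded below.*

*Proof* Theorem 1 gives (i) ⇒ (ii).

(ii) ⇒ (iii). Suppose (iii) fails. After passing to a subsequence, there is $u\in K$ with
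$$\sup_np_n(y)<+\infty\quad(y\in K),\qquad p_n(u)\le-n\quad(n\in\mathbb N).\tag{4}$$
Define
$$v(y)=\sup_n\big(p_n(y)-1/n\big)\ \text{ for }y\in D,\qquad v(y)=+\infty\ \text{ otherwise}.\tag{5}$$
This function is convex and real on $D$, and $v(0)=0$. It satisfies (R), since $v(ty)\ge tp_n(y)-1/n$ for every $n$. For small $t>0$,
$$v(tu)\le\sup_n(-nt-1/n)\le-2\sqrt t.$$
So $v$ has no linear minorant, and strong duality fails.

(iii) ⇒ (i). Suppose (i) fails. By (1), there are a set $A$ generating $K$ and a vector $u\in K$ with $-u\notin\mathbb R_+\operatorname{lin}A$. The gauge $\mu(y)=\inf\{s>0:y\in sA\}$ is real, nonnegative and sublinear on $K$. For $y\in K$ put
$$p_n(y)=\inf\{\mu(y-tu)-nt:\ t\ge0,\ y-tu\in K\}.\tag{6}$$
Then $p_n\le\mu$ and $p_n(u)\le-n$.

We claim that $p_n$ is real-valued. If $p_n(y)=-\infty$, there are $t_k\to+\infty$ with $y-t_ku\in K$ and $\mu(y-t_ku)<nt_k$. Hence $-u/n+y/(nt_k)\in A$. By convexity, $-u/n+sy\in A$ for all small $s>0$. Thus $-u/n\in\operatorname{lin}A$, contrary to the choice of $u$.

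Formula (6) now shows that each $p_n$ is sublinear, so (iii) fails. □

*Remark 1* Any improvement of (CQ) by a condition on $D$ has to take (R) into account. Suppose that (CQ) fails. Let $v$ equal $1$ on $D\cap(-K)$, $0$ on the rest of $D$, and $+\infty$ outside $D$. If an interior point of a segment in $D$ belongs to $-K$, so do its endpoints. Hence $v$ is convex, and $\bar v(0)=0<1=v(0)$.

*Remark 2* Later sufficient conditions for duality in vector spaces use cores or intrinsic cores; see Cuong and Tran [4] and Zălinescu [17, Corollary 3]. Zălinescu [17, Corollary 5] also treats boundary points of the domain, for conic linear problems whose domain has interior points in its linear hull. The necessary and sufficient conditions of Khanh, Khoa and Mo [12], like the closedness conditions in [3], involve the objective function. Condition (WCQ) involves only $K$, and Section 3 shows that it does not require an intrinsic core. The necessity of qualification conditions was studied in Banach spaces by Ernst and Théra [8]. The equivalence of (i) and (iii) is a one-sided analogue of the classical relation between barrelledness and uniform boundedness.

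## 3 Domains without Intrinsic Core

If $\operatorname{lin}D=D$, then (WCQ) reduces to (CQ). In general, (WCQ) applied to $A=K$ gives $\operatorname{lin}K=E$, so $K$ is ubiquitous in $E$ in the sense of Klee [13]. We now show that some cones other than subspaces satisfy (WCQ).

Condition (CQ) is equivalent to $\bigcap_{b\in K}(b+K)\ne\emptyset$. Indeed, a point $w$ of this intersection belongs to $K$, and the choice $b=w+y$ gives $-y\in K$ for every $y\in K$. For an infinite cardinal $\kappa$, we weaken this form of (CQ) to

**(CQ$_\kappa$)** *$\bigcap_{b\in B}(b+K)\ne\emptyset$ for every nonempty $B\subseteq K$ with $|B|\le\kappa$.*

**Lemma 3** *If a convex cone $K$ fails (WCQ), there are $u\in K$ and $\Phi:K\to\mathbb N^{\mathbb N}$ such that, for $x,y\in K$,*
$$y-x-u\in K\ \Longrightarrow\ \Phi(x)<^*\Phi(y).$$

*Proof* By Theorem 2, there are sublinear functions $p_n$ and $u\in K$ satisfying (4). Set $\Phi(x)(n)=\max\{1,\lceil-p_n(x)\rceil\}$. Since $(p_n(x))_n$ is bounded above, $\Phi(x)$ differs from $(-p_n(x))_n$ by a bounded sequence. If $y-x-u\in K$, then
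$$p_n(y)\le p_n(x)-n+\sup_kp_k(y-x-u).$$
Hence $\Phi(y)(n)-\Phi(x)(n)\to+\infty$. □

Let $L_{\kappa^+}$ be the lexicographic cone in the space of finitely supported families $(y_\alpha)_{\alpha<\kappa^+}$. It consists of $0$ and the vectors whose last nonzero coordinate is positive, so it is not a subspace. It satisfies (CQ$_\kappa$): the supports of the vectors in $B$ all lie below some $\beta<\kappa^+$, and the unit vector $e_\beta$ belongs to every $b+L_{\kappa^+}$ with $b\in B$.

**Theorem 3** *Every convex cone satisfying (CQ$_{\mathfrak c}$) satisfies (WCQ). More precisely, for an infinite cardinal $\kappa$, condition (CQ$_\kappa$) implies (WCQ) in all vector spaces if and only if $\mathbb N^{\mathbb N}$ has no $<^*$-increasing sequence of length $\kappa^+$.*

*Proof* Suppose that $K$ satisfies (CQ$_\kappa$) and fails (WCQ). Take $u$ and $\Phi$ from Lemma 3. Starting from $w_0=0$, choose recursively
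$$w_\beta\in\bigcap_{\alpha<\beta}(w_\alpha+u+K),\qquad0<\beta<\kappa^+.$$
Then $(\Phi(w_\beta))_{\beta<\kappa^+}$ is $<^*$-increasing. This is impossible for $\kappa=\mathfrak c$, because $|\mathbb N^{\mathbb N}|=\mathfrak c$.

Conversely, let $(a_\alpha)_{\alpha<\kappa^+}$ be $<^*$-increasing, and define linear functionals by
$$p_n(y)=-\sum_\alpha y_\alpha\,n^{a_\alpha(n)}.$$
For nonzero $y\in L_{\kappa^+}$, the term with the largest index dominates as $n\to\infty$, so $p_n(y)\to-\infty$. By Theorem 2, the cone $L_{\kappa^+}$ fails (WCQ). □

On cones satisfying (WCQ), subdifferentiability is not confined to the origin.

**Corollary 1** *Let $K$ satisfy (WCQ), for instance (CQ$_{\mathfrak c}$). Let $h:K\to\mathbb R$ be convex and lower semicontinuous on every segment in $K$. Then $h$ extends to a real convex function on $E=K-K$. In particular, it has an algebraic subgradient at every point of $K$.*

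*Proof* Set $h=+\infty$ outside $K$. Then $\bar h=h$ on $K$. By (3) and Lemma 1, $\mathbb R_+\operatorname{dom}\bar h=E$ and $\bar h>-\infty$.

Let $y\in E$. Since $\operatorname{lin}K=E$, there is $z\in E$ with $2y+tz\in K$ for small $t>0$. Also $-tz\in\operatorname{dom}\bar h$ for small $t>0$. The midpoint $y$ therefore belongs to $\operatorname{dom}\bar h$. So $\bar h$ is real on $E$, and Lemma 1 applies at each point of $E$. □

*Example 1* Let $T$ be the set of finite subsets of $[0,1]$, let $Y=\mathbb R^T$, and let $K$ be the cone of eventually nonnegative nets:
$$K=\{y\in Y:\text{there is }\tau_0\in T\text{ with }y(\tau)\ge0\text{ for all }\tau\supseteq\tau_0\}.$$
Here $K-K=Y$. Given a family $(b_s)_{s\in[0,1]}$ in $K$, the function $w(\tau)=\sum_{s\in\tau}|b_s(\tau)|$ belongs to every $b_s+K$. Thus (CQ$_{\mathfrak c}$) holds.

On the other hand, $\operatorname{icr}K=\emptyset$. Indeed, for $a\in K$ and $z(\tau)=|\tau|(1+|a(\tau)|)$, we have $a-tz\notin K$ for all $t>0$. Hence Theorem 1 and Corollary 1 apply to the domain $D=K$, although (CQ) fails at every one of its points.

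## 4 Perturbation Spaces of Small Dimension

The large dimension in Example 1 has a reason. The next lemma adapts the classical interpolation argument for embedding orders of size $\aleph_1$ into sequences modulo finite sets, which goes back to du Bois-Reymond and Hausdorff.

**Lemma 4** *Let $P$ be a convex cone in a vector space $V$ with $\dim V\le\aleph_1$ or $\dim V<\mathfrak p$. There are $\ell_n\in V'$ that vanish on $P\cap(-P)$ and satisfy $\ell_n(y)\to+\infty$ for every $y\in P\setminus(-P)$.*

*Proof* Passing to a quotient, we may assume that $P$ is pointed. By Zorn's lemma, we may enlarge $P$ to a maximal pointed convex cone. Then $P\cup(-P)=V$, because $P+\mathbb R_+x$ is pointed whenever $x\notin-P$. In $W=V\times\mathbb R$, the convex cone
$$Q=\big((P\setminus\{0\})\times\mathbb R\big)\cup\big(\{0\}\times\mathbb R_+\big)$$
is pointed and satisfies $Q\cup(-Q)=W$. It suffices to find $\varphi_n\in W'$ such that
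$$\text{for each }q\in Q\setminus\{0\},\quad\varphi_n(q)>0\text{ for all large }n.\tag{7}$$
Indeed, after discarding finitely many terms, put $\ell_n(y)=\varphi_n(y,0)/\varphi_n(0,1)$ and apply (7) to $(y,-k)$ for each $k\in\mathbb N$.

If $Z\ne\{0\}$ is a finite-dimensional subspace of $W$, then $Q\cap Z$ lies in a closed half-space of $Z$ bounded by a linear hyperplane $H$. Since $Q\cup(-Q)=W$, it is the union of the corresponding open half-space and $Q\cap H$. Induction on $\dim Z$ shows that $Q\cap Z$ is the convex conical hull of a countable set. Consequently, for any subspace $Z$, the cone $Q\cap Z$ is the convex conical hull of at most $\max\{\aleph_0,\dim Z\}$ nonzero vectors. We call these vectors generators. It is enough to check (7) on generators.

*Suppose $\dim V\le\aleph_1$.* Take a basis $(e_\alpha)_{\alpha<\gamma}$ of $W$ with $\gamma\le\omega_1$, and let $W_\alpha$ be the span of the $e_\xi$ with $\xi<\alpha$. We extend the $\varphi_n$ recursively, keeping (7) valid on $W_\alpha$. At limit stages we take unions.

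At a successor stage, the countably many generators of $Q\cap W_{\alpha+1}$ outside $W_\alpha$ can be scaled to the forms $e_\alpha-x_i$ and $z_j-e_\alpha$, with $x_i,z_j\in W_\alpha$. Either list may be finite or empty. Since $z_j-x_i\in Q\setminus\{0\}$, there are $n_1<n_2<\cdots$ such that
$$\varphi_n(x_i)<\varphi_n(z_j)\qquad\text{for }i,j\le k\text{ and }n\ge n_k.$$
For $n_k\le n<n_{k+1}$, choose $\varphi_n(e_\alpha)$ strictly above all $\varphi_n(x_i)$ with $i\le k$ and strictly below all $\varphi_n(z_j)$ with $j\le k$. For $n<n_1$, choose it arbitrarily. Then (7) holds on $W_{\alpha+1}$.

*Suppose $\dim V<\mathfrak p$.* With pointwise convergence, $W'$ is a product of at most $\mathfrak c$ lines. It has a countable dense subset $N$ by the Hewitt–Marczewski–Pondiczery theorem [7]. For each generator $q$ of $Q$, let $N_q=\{\varphi\in N:\varphi(q)>0\}$. The convex hull of finitely many generators misses $0$, so the functionals positive on all of them form a nonempty open set. Hence finite intersections of the sets $N_q$ are infinite. There are fewer than $\mathfrak p$ of these sets, so some infinite subset of $N$ is contained in each of them up to a finite set. An enumeration of this subset satisfies (7). □

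The next lemma deals with duality gaps. Its second case follows the pattern of Aronszajn's tree construction (see [11]), with linear functionals as nodes.

**Lemma 5** *Let $\dim Y\le\aleph_1$, and let $D\subseteq Y$ generate $K$. If $\operatorname{icr}D=\emptyset$, there is a sublinear function $p:K\to\mathbb R$ that has no affine minorant on $D$.*

*Proof* Put $E=K-K$. For $w\in K$ consider the subspace
$$E_w=\{y\in E:kw+y\in K\text{ and }kw-y\in K\text{ for some }k\in\mathbb N\}.$$
For $x,w\in K$ and $t>0$ we have $E_{tw}=E_w$ and $x\in E_{x+w}$. Moreover, $x\in E_w$ implies $E_x\subseteq E_w$.

No $E_w$ equals $E$. Otherwise, scale $w$ so that $2w\in D$. For each $y\in E$ there are $k\in\mathbb N$ and $s\in(0,1)$ with $s(w+y/k)\in D$. A convex combination of this point and $2w$ has the form $w+\varepsilon y$ with $\varepsilon>0$. This would give $w\in\operatorname{icr}D$. In particular, $K$ is not a subspace.

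*Case 1: some sequence $(w_n)$ in $K$ is contained in no $E_w$.* For $y\in K$ let $m(y)=\min\{n:w_n\notin E_y\}$. Then $m(ty)=m(y)$ for $t>0$, and $m(x+y)\ge\max\{m(x),m(y)\}$. Apply Lemma 4 to $K$ and put
$$p(y)=\sup_{n\ge m(y)}(-\ell_n(y)).$$
This function is real and sublinear on $K$. Choose $u\notin-K$ with $2u\in D$, and let $z_k=w_1+\dots+w_k$. For small $t>0$ we have $u+tz_k\in D$ and $m(u+tz_k)>k$. An affine minorant $a$ of $p$ on $D$ would thus satisfy
$$a(u+tz_k)\le\sup_{n>k}(-\ell_n(u))+t\sup_n(-\ell_n(z_k)).$$
Letting $t\downarrow0$ and then $k\to\infty$ gives $a(u)=-\infty$, a contradiction.

*Case 2: every countable subset of $K$ is contained in some $E_w$.* Let $(b_\alpha)_{\alpha<\omega_1}$ be a family in $K$ spanning $E$. We choose $u_\alpha\in D$ recursively and write
$$Z_\alpha=(K\cap(-K))\cup\bigcup_{\xi<\alpha}E_{u_\xi}.$$
At stage $\alpha$, the set $Z_\alpha$ lies in some $E_w\ne E$, so there is $c_\alpha\in K\setminus Z_\alpha$. Choose $u_\alpha\in D$ such that $E_{u_\alpha}$ contains $b_\alpha$, $c_\alpha$ and all earlier $u_\xi$. The $Z_\alpha$ then form an increasing chain of subspaces with union $E$. The chain is continuous at limit ordinals, and $u_\alpha\in Z_{\alpha+1}\setminus Z_\alpha$.

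For $\psi\in Z_\alpha'$ put $\sigma(\psi)=\sum_{\xi<\alpha}\exp\psi(u_\xi)$. We construct nonempty countable sets $\Psi_\alpha\subseteq Z_\alpha'$ with the following properties.

(a) Each $\psi\in\Psi_\alpha$ has $\sigma(\psi)<+\infty$, and $\sup_{\psi\in\Psi_\alpha}\psi(y)<+\infty$ for every $y\in K\cap Z_\alpha$.

(b) For $\beta<\alpha$, restriction maps $\Psi_\alpha$ into $\Psi_\beta$. For each $\varepsilon>0$, every $\psi\in\Psi_\beta$ has an extension $\chi\in\Psi_\alpha$ with $\sigma(\chi)<\sigma(\psi)+\varepsilon$.

(c) $\sum_{\chi\in\Psi_{\alpha+1}}\sum_{\xi<\alpha}\exp\chi(u_\xi+u_\alpha)\le1$.

Start with $\Psi_0=\{0\}$. Given $\Psi_\alpha$, list it as $(\psi_n)$ with every member repeated infinitely often. List $\{0\}\cup\{u_\xi:\xi<\alpha\}$ as $(w_j)$, allowing repetitions, and set
$$\theta_n=n+\sigma(\psi_n)+n\sum_{j\le n}|\psi_n(w_j)|.$$
For $x\in Z_\alpha$ there are $j,k$ with $kw_j+x\in K\cap Z_\alpha$. By (a), there is a constant $M$ with $\psi_n(x)\le M+k|\psi_n(w_j)|$ for all $n$. Therefore
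$$\text{for each }x\in Z_\alpha,\quad\psi_n(x)\le\theta_n\text{ for all large }n.\tag{8}$$

Consider the cone $P=(K\cap Z_{\alpha+1})+Z_\alpha$. If $y\in K$ and $-y\in P$, then $x+y\in Z_\alpha$ for some $x\in K$, whence $y\in E_{x+y}\subseteq Z_\alpha$. Lemma 4 thus provides $\ell_n\in Z_{\alpha+1}'$ that vanish on $Z_\alpha$ and tend to $+\infty$ at each point of $(K\cap Z_{\alpha+1})\setminus Z_\alpha$. Discarding finitely many terms, we may assume that $\ell_n(u_\alpha)\ge1$ for all $n$.

Take a linear projection $\pi:Z_{\alpha+1}\to Z_\alpha$ with $\pi u_\alpha=0$, and put
$$\chi_n=\psi_n\circ\pi-\theta_n\ell_n,\qquad\Psi_{\alpha+1}=\{\chi_n:n\in\mathbb N\}.$$
Each $\chi_n$ extends $\psi_n$. Since $\chi_n(u_\alpha)\le-\theta_n$, we have $\sigma(\chi_n)\le\sigma(\psi_n)+e^{-n}$. For $y\in(K\cap Z_{\alpha+1})\setminus Z_\alpha$, (8) gives $\chi_n(y)\le\theta_n(1-\ell_n(y))\le0$ for large $n$. These facts prove (a) and (b) at stage $\alpha+1$. The sum in (c) is at most
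$$\sum_n\sigma(\psi_n)e^{-\theta_n}\le\sum_ne^{-n}<1.$$

Now let $\alpha<\omega_1$ be a limit ordinal. For every $\beta<\alpha$, $\psi\in\Psi_\beta$ and $k\in\mathbb N$, use (b) to extend $\psi$ successively along a sequence of ordinals increasing to $\alpha$, with total increase of $\sigma$ less than $1/k$. Let $\Psi_\alpha$ consist of one functional obtained in this way for each triple $(\beta,\psi,k)$. This set is countable and satisfies (b). It satisfies (a) because each point of $Z_\alpha$ lies in an earlier $Z_\beta$. The construction is complete.

For $y\in K\cap Z_\alpha$ define $p(y)=\sup_{\psi\in\Psi_\alpha}\psi(y)$. By (b), this does not depend on $\alpha$. By (a), $p$ is real, and it is clearly sublinear. Suppose that $a$ is an affine minorant of $p$ on $D$. Evaluation at $(u_\xi+u_\alpha)/2$ gives $a(u_\xi)+a(u_\alpha)\le p(u_\xi+u_\alpha)$. By (c),
$$s_\alpha:=\sum_{\xi<\alpha}e^{a(u_\xi)}\le e^{-a(u_\alpha)}<+\infty.$$
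Then $(s_\alpha)_{\alpha<\omega_1}$ is a strictly increasing sequence of real numbers of length $\omega_1$, which is impossible. □

**Theorem 4** *Let $\dim Y\le\aleph_1$, and let $D\subseteq Y$ be convex with $0\in D$.*

(i) *Strong duality holds throughout $\mathcal P(D)$ if and only if (CQ) holds. If (CQ) fails, some problem in $\mathcal P(D)$ has zero duality gap and no dual solution.*

(ii) *Zero duality gap holds throughout $\mathcal P(D)$ if and only if $\operatorname{icr}D\ne\emptyset$. If $\operatorname{icr}D=\emptyset$, some problem in $\mathcal P(D)$ has $\inf(P)=0$ and $\sup(AD)=-\infty$.*

*Statement (i) also holds when the dimension hypothesis is replaced by $\dim Y<\mathfrak p$.*

*Proof* (i) Sufficiency is [15, Theorem 1]. If (CQ) fails, choose $u\in K\setminus(-K)$ and apply Lemma 4 to $K$. After passing to a subsequence, the linear functionals $p_n=-\ell_n$ satisfy (4). The function (5) defines a problem in $\mathcal P(D)$ without strong duality. Its duality gap is zero because $-v^\#(p_n)\ge-1/n$.

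(ii) Let $b\in\operatorname{icr}D$, and consider a problem in $\mathcal P(D)$. We may assume $v(0)>-\infty$. Convexity and (R) give $v(tb)\to v(0)$ as $t\downarrow0$. For small $t>0$ we have $tb\in\operatorname{icr}D$, so Lemma 1 provides $\psi_t\in\partial v(tb)$. Then
$$-v^\#(\psi_t)=v(tb)-\psi_t(tb)\ge2v(tb)-v(2tb)\longrightarrow v(0).$$
Hence the gap is zero.

If $\operatorname{icr}D=\emptyset$, take $p$ from Lemma 5, and let $v=p$ on $D$ and $v=+\infty$ elsewhere. Positive homogeneity gives $v(0)=0$ and (R). Since $v$ has no affine minorant, $\sup(AD)=-\infty$. □

**Corollary 2** *Consider the assertion that (WCQ) and (CQ) are equivalent for all convex cones in $Y$. It is true if $\dim Y\le\aleph_1$ and false if $\dim Y>\mathfrak c$. If ZFC is consistent, the assertion is independent of ZFC both for $\dim Y=\aleph_2$ and for $\dim Y=\mathfrak c$. The last case includes $Y=\mathbb R^{\mathbb N}$ and $Y=\ell^2$.*

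*Proof* The case $\dim Y\le\aleph_1$ follows from Theorems 2 and 4. If $\dim Y>\mathfrak c$, then $Y$ contains a copy of $L_{\mathfrak c^+}$, which satisfies (WCQ) by Theorem 3.

Each of the following statements is known to be consistent relative to ZFC:

1. $\mathfrak c=\aleph_1$ [11].
2. $\mathfrak p>\aleph_2$, which follows from Martin's axiom with $\mathfrak c=\aleph_3$ [2, 11].
3. $\mathfrak c=\aleph_2$ and $\mathbb N^{\mathbb N}$ has no $<^*$-increasing sequence of length $\omega_2$. By a theorem of Kunen [14], this holds after adding $\aleph_2$ Cohen reals to a model of the continuum hypothesis.

By Theorems 2 and 4, the assertion is true in dimension $\mathfrak c$ under statement 1, and in dimension $\aleph_2$ under statement 2. Under statement 3, Theorem 3 with $\kappa=\aleph_1$ shows that $L_{\aleph_2}$ satisfies (WCQ). The assertion is then false in dimension $\aleph_2=\mathfrak c$. □

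*Example 2* Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and let
$$K_{\mathcal U}=\{y\in\mathbb R^{\mathbb N}:\{n:y_n\ge0\}\in\mathcal U\}.$$
Under the continuum hypothesis this cone fails (WCQ), by Corollary 2. Whenever it fails (WCQ), take $u$ and $\Phi$ from Lemma 3. The map $a\mapsto\Phi((a(n)|u_n|)_n)$, applied to one representative of each class, embeds the ordered ultrapower $\mathbb N^{\mathbb N}/\mathcal U$ into $(\mathbb N^{\mathbb N},<^*)$. In his work on automatic continuity, Woodin proved it consistent that no free ultrafilter admits such an embedding (see [5]). In his model, Theorem 1 applies to every $K_{\mathcal U}$.

## 5 Problems with Inequality Constraints

For inequality constraints the value function is monotone, so fewer sets need to be tested in (WCQ). This yields an improvement in $\mathbb R^{\mathbb N}$ that requires no additional axiom.

Let $C\subseteq Y$ be a convex cone, $\Delta$ a convex subset of a vector space, and $f:\Delta\to\mathbb R$ a convex function. Let $G:\Delta\to Y$ be convex for the preorder defined by $C$. Consider a feasible problem
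$$(CP)\qquad\inf\{f(x):x\in\Delta,\ G(x)\in-C\}.$$
We use the value function $v(y)=\inf\{f(x):x\in\Delta,\ y\in G(x)+C\}$, whose domain is $D=G(\Delta)+C$. With $\lambda=-\psi$, the dual becomes
$$\sup_{\lambda\in C^\circ}\inf_{x\in\Delta}\big(f(x)+\lambda(G(x))\big),\qquad C^\circ=\{\lambda\in Y':\lambda\ge0\text{ on }C\}.$$
The appropriate condition is

**(WCQ$_C$)** *$\mathbb R_+\operatorname{lin}A$ is a linear subspace for every set $A$ that generates $K$ and satisfies $A+C=A$.*

**Proposition 1** *Let $D$ generate $K$ and satisfy $D+C=D$. If (WCQ$_C$) holds, the conclusions of Theorem 1 hold for every problem $(CP)$ with $G(\Delta)+C=D$. If it fails, some such problem satisfies (R) and does not have strong duality.*

*Proof* The proof of Theorem 1 applies (WCQ) only to $A=\{v\le c\}$, and here this set satisfies $A+C=A$.

Conversely, suppose that $A=A+C$ violates (WCQ$_C$). Its gauge satisfies $\mu(y+z)\le\mu(y)$ for $y\in K$ and $z\in C$. The functions (6) inherit this inequality, and the function $v$ defined from them by (5) satisfies it on $D$. Hence $v$ is the value function of $(CP)$ with $\Delta=D$, $f=v|_D$ and $G(x)=x$. The proof of Theorem 2 shows that (R) holds and strong duality fails. □

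Now take $Y=\mathbb R^{\mathbb N}$, $C=\mathbb R_+^{\mathbb N}$ and $G=(g_n)_n$, where each $g_n:\Delta\to\mathbb R$ is convex. By [1, Lemma 2.1], $C^\circ$ is the cone $\mathbb R_+^{(\mathbb N)}$ of finitely supported nonnegative sequences.

**Corollary 3** *Assume the following.*

(a) *For every $k$, some $x\in\Delta$ satisfies $g_n(x)<0$ for all $n\le k$.*

(b) *For every infinite $M\subseteq\mathbb N$ and every real sequence $(a_n)$, some feasible $x$ satisfies $g_n(x)\le a_n$ for infinitely many $n\in M$.*

*Then*
$$\max_{\lambda\in\mathbb R_+^{(\mathbb N)}}\inf_{x\in\Delta}\Big(f(x)+\sum_n\lambda_ng_n(x)\Big)=\inf_{w\in\mathbb R_+^{\mathbb N}}\lim_{t\downarrow0}\ \inf\{f(x):x\in\Delta,\ g_n(x)\le tw_n\text{ for all }n\}.$$
*In particular, strong duality with a finitely supported multiplier holds if and only if (R) holds.*

*Proof* The problem is feasible by (b). We verify (WCQ$_C$). Let $A=A+C$ generate $K$, and let $M$ be the set of indices $n$ such that $-b_ne_n\notin A$ for some $b_n>0$.

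If $M$ were infinite, (b) would give a feasible $x$ with $g_n(x)\le-nb_n$ for infinitely many $n\in M$. Choose $\varepsilon>0$ with $\varepsilon G(x)\in A$. For one of these indices with $n\ge1/\varepsilon$, we would have $-b_ne_n\in\varepsilon G(x)+C\subseteq A$, a contradiction. So $M\subseteq\{1,\dots,k\}$ for some $k$. The set $A$ contains the lines $\mathbb Re_n$ for $n>k$, and by convexity it contains their linear span $Z$.

By (a), there are $d\in A$ and $\delta>0$ with $d_n\le-2\delta$ for $n\le k$. Let $y\in Y$ satisfy $y_n\ge-\delta$ for $n\le k$. For $m>k$, define $y^m_n=y_n$ if $k<n\le m$, and $y^m_n=d_n/2$ otherwise. Then $y^m\in d/2+Z\subseteq A$.

Put $z_n=n|y_n-d_n/2|$. For $t>0$ and $m>\max\{k,1/t\}$, we have $y+tz\in y^m+C\subseteq A$. Thus $y\in\operatorname{lin}A$, and it follows that $\mathbb R_+\operatorname{lin}A=Y$.

Proposition 1 now applies. Since $v$ is decreasing and $C\subseteq D$, the infimum in (2) may be taken over $C$. □

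*Remark 3* The hypothesis of [15, Proposition 5] amounts to $K=\mathbb R^{\mathbb N}$. It implies (a) and (b), because it provides $x\in\Delta$ and $\varepsilon>0$ with $g_n(x)\le-\varepsilon n(1+|a_n|)$ for all $n$. Goberna and Volle [9, Proposition 2.1] give a limiting formula for the dual value of a feasible problem in terms of finite subsystems, with no qualification. The additional content of Corollary 3 is dual attainment under (a) and (b).

*Example 3* Let $\Delta$ be the space of real sequences whose support has asymptotic density zero, and let $g_n(x)=x_n$. Condition (a) is clear. Condition (b) holds because every infinite subset of $\mathbb N$ contains an infinite set of density zero. Corollary 3 therefore applies to every convex $f:\Delta\to\mathbb R$.

The domain $D$ consists of the sequences that are nonnegative outside a set of density zero. There is no Slater point. Moreover $\operatorname{icr}D=\emptyset$, since for $a\in D$ and $t>0$ the sequence $a_n-tn(1+|a_n|)$ is eventually negative. Neither Theorem 1 nor Proposition 5 of [15] applies to this perturbation.

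## 6 Conclusion

For convex value functions that are radially lower semicontinuous at the origin, (WCQ) is the exact condition on the domain for algebraic strong duality, and (WCQ$_C$) is its exact counterpart for inequality constraints. Both can hold when the intrinsic core is empty. For unrestricted perturbations, the condition of Luc and Volle is optimal up to dimension $\aleph_1$ and is not optimal above dimension $\mathfrak c$. Whether it is optimal in dimension $\mathfrak c$ cannot be decided in ZFC. We have characterized the domains that guarantee zero duality gap only in dimension at most $\aleph_1$. Example 1 shows that this characterization fails in higher dimensions, where the question remains open.

## References

1. Basu, A., Martin, K., Ryan, C.T.: On the sufficiency of finite support duals in semi-infinite linear programming. Oper. Res. Lett. **42**, 16–20 (2014)
2. Blass, A.: Combinatorial cardinal characteristics of the continuum. In: Handbook of Set Theory, pp. 395–489. Springer, Dordrecht (2010)
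3. Boţ, R.I.: Conjugate Duality in Convex Optimization. Springer, Berlin (2010)
4. Cuong, D.V., Tran, T.: Duality theory on vector spaces. arXiv:2311.13241 (2023)
5. Dales, H.G., Woodin, W.H.: An Introduction to Independence for Analysts. Cambridge University Press, Cambridge (1987)
6. Díaz Millán, R., Roshchina, V.: The intrinsic core and minimal faces of convex sets in general vector spaces. arXiv:2107.07730 (2021)
7. Engelking, R.: General Topology. Heldermann, Berlin (1989)
8. Ernst, E., Théra, M.: On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces. Math. Program. **117**, 149–161 (2009)
9. Goberna, M.A., Volle, M.: Duality for convex infinite optimization on linear spaces. arXiv:2106.14573 (2021)
10. Holmes, R.B.: Geometric Functional Analysis and Its Applications. Springer, New York (1975)
11. Jech, T.: Set Theory, 3rd edn. Springer, Berlin (2003)
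12. Khanh, P.D., Khoa, V.V.H., Mo, T.H.: Algebraic Farkas lemma and strong duality for perturbed conic linear programming. arXiv:2601.10390 (2026)
13. Klee, V.L.: Convex sets in linear spaces. Duke Math. J. **18**, 443–466 (1951)
14. Kunen, K.: Inaccessibility Properties of Cardinals. Ph.D. thesis, Stanford University (1968)
15. Luc, D.T., Volle, M.: Algebraic approach to duality in optimization and applications. Set-Valued Var. Anal. **29** (2021)
16. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
17. Zălinescu, C.: On the duality gap and Gale's example in conic linear programming. arXiv:2205.12631 (2022)
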